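# A Univariate Loss Ranks Graded Labels within Four Times the Bayes Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

When every label is either relevant or irrelevant, the rank loss can be minimized consistently with convex losses defined on single labels. With three or more grades of relevance, no convex loss on label scores that treats the labels symmetrically is consistent. We show that the price of this obstruction is a universal constant. We construct a convex *univariate* loss whose minimizer has at most four times the Bayes rank risk, for any number of labels and grades and under any label dependence. The result covers all acyclic preferences whose costs satisfy the triangle inequality. The same predictor is within a factor of four of optimal at every cutoff of the ranking, and it is exactly optimal for additive costs. All these guarantees come as regret bounds. The usual alternatives do not share them. With $K$ grades, the best factor attainable by sorting expected utilities is exactly $K-1$. The pairwise hinge, logistic and exponential losses have no finite factor already for $K=3$.

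## 1. Introduction

Most methods for multilabel ranking learn one score per label by minimizing a convex loss, and then sort the labels by score. The result is usually judged by the *rank loss*, the total cost of the label pairs placed in the wrong order. For binary relevance, this approach is well understood. Gao & Zhou (2011) showed that the common convex losses on label pairs are inconsistent. Dembczyński, Kotłowski & Hüllermeier (2012) then proved that convex losses on single labels are consistent, because label dependence has no effect on the rank regret.

Much ranking data is not binary, however. It consists of ratings, real-valued relevance, ordered shortlists, or rankings with ties. For such data, label dependence does matter, and the expected preferences can contain cycles. The theory for general preferences is mainly negative: convex score-based losses are inconsistent (Calauzènes et al., 2012; Duchi et al., 2013), and consistency requires quadratically many outputs (Ramaswamy & Agarwal, 2016). These results do not say how much is lost on graded data, or which loss one should use.

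We answer both questions up to a constant. Our surrogate, the *insertion loss*, reads the score of a label as a rank. It charges the cost of moving that label alone to this rank in the ideal ranking. Minimizing it amounts to one smooth convex problem per label. For $K\ge3$ grades, unit cost per wrongly ordered pair and arbitrarily many labels, we obtain the following worst-case ratios to the Bayes risk.

| Method | Worst-case ratio |
|---|---|
| Pairwise hinge, squared hinge, logistic or exponential loss | unbounded |
| Sorting by expected utility, with the best symmetric utility | exactly $K-1$ |
| **Insertion loss** | **at most 4**, tending to 4 as $K\to\infty$ |
| Any symmetric convex loss on scores | above 1, and at least $3/2$ as $K\to\infty$ |

Section 2 describes the setting, and Section 3 proves the main result. Section 4 relates it to earlier work. Section 5 proves the other three rows of the table, and Section 6 concludes.

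## 2. Graded Multilabel Ranking

Let the labels be $[m]=\{1,\dots,m\}$. A *ranking* is a permutation $\sigma$ of $[m]$, where $\sigma_i$ is the rank of label $i$ and rank $m$ is the top. An observation $y=(r,c)$ consists of an ideal ranking $r$ and a cost $c(k,l)=c(l,k)$ for misordering the labels of ideal ranks $k$ and $l$. We require $c(k,k)=0$ and

$$
\max\{c(k,l),\,c(l,n)\}\ \le\ c(k,n)\ \le\ c(k,l)+c(l,n)\qquad (k\le l\le n). \tag{1}
$$

Ties are expressed by zero costs. Both $r$ and $c$ may vary between observations, and we assume $c(l,l+1)\le w_{\max}$ throughout.

Condition (1) defines the cost class of Ailon & Mohri (2008). Equivalently, the acyclic preference graph with weights $y_{ij}=c(r_i,r_j)[\![r_i>r_j]\!]$ satisfies $y_{ik}\le y_{ij}+y_{jk}$. The main examples are:

* **Unit costs.** Each label has a grade, and a pair costs 1 if its grades differ and 0 otherwise. This covers ratings, top-$k$ lists, and rankings with or without ties.
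* **Additive costs.** Here $c(k,l)=|g(k)-g(l)|$ for a nondecreasing gain function $g$, which may depend on the observation. Binary relevance with an arbitrary weight $w(y)$ is a special case.
* **Intermediate costs.** Examples are capped gain differences, and costs that depend monotonically on the higher of the two ideal ranks.

Pairs $(X,Y)$ of an instance and an observation are drawn from an arbitrary distribution $P$. A predictor assigns scores $\boldsymbol h(x)\in\mathbb R^m$. A ranking $\sigma$ is *compatible* with $\boldsymbol h$ if $h_i<h_j$ implies $\sigma_i<\sigma_j$.

### 2.1. Risk, Regret and Ratio

For a loss $\ell$, the risk is $L(\boldsymbol h,P)=\mathbb E[\ell(Y,\boldsymbol h(X))]$. The Bayes risk $L^*(P)$ is its infimum over measurable predictors, and the regret is $\mathrm{Reg}(\boldsymbol h,P)=L(\boldsymbol h,P)-L^*(P)$. We write $\mathrm{Reg}(\boldsymbol h,P\,|\,x)$ for the regret conditioned on an instance. Subscripts name the loss.

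A loss on rankings is extended to scores by averaging over all compatible rankings. A surrogate has *ratio at most* $\alpha$ on a class of distributions if, for each $P$ in the class, every sequence $\boldsymbol h_n$ with vanishing surrogate regret satisfies $\limsup_n L_{\rm rnk}(\boldsymbol h_n,P)\le\alpha L^*_{\rm rnk}(P)$. Ratio 1 is consistency.

### 2.2. Rank Loss and Cutoff Losses

The rank loss is

$$
\ell_{\rm rnk}(y,\sigma)=\sum_{(i,j):\,r_i<r_j}c(r_i,r_j)\,[\![\sigma_i>\sigma_j]\!].
$$

Under our convention, a pair with tied scores incurs half its cost, as usual.

We also evaluate the top of the ranking. For a cutoff $u\in\{1,\dots,m-1\}$, let $T_\sigma=\{i:\sigma_i>m-u\}$ be the top $u$ labels of $\sigma$. Call the labels in $T_\sigma\setminus T_r$ *intruders* and those in $T_r\setminus T_\sigma$ *omitted*. The *cutoff loss* is the cost of the cheapest repair:

$$
\ell_u(y,\sigma)=\min_M\sum_{(i,j)\in M}c(r_i,r_j),
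$$

where $M$ ranges over perfect matchings of intruders $i$ to omitted labels $j$.

For unit costs, $\ell_u$ is the number of labels that must be replaced to obtain a correct top-$u$ set. For additive costs, it is the gain missing from the top $u$. Nonnegative combinations of the $\ell_u$ therefore include the losses associated with precision at $u$, DCG and NDCG.

## 3. Main Result

Given $y=(r,c)$, define the signed cost

$$
s(k,l)=\operatorname{sign}(l-k)\,c(k,l),\qquad k,l\in[m].
$$

Extend $s(k,\cdot)$ to the real line, linearly between consecutive integers and as a constant on either side of $[1,m]$. The **insertion loss** is

$$
\ell_{\rm ins}(y,\boldsymbol h)=\sum_{i=1}^m\psi(r_i,h_i),\qquad \psi(k,t)=\int_k^t s(k,z)\,dz. \tag{2}
$$

By (1), $s(k,\cdot)$ is nondecreasing, vanishes at $k$, and is $w_{\max}$-Lipschitz. Hence $\psi(k,\cdot)$ is nonnegative, convex and differentiable.

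For unit costs, (2) has a simple form. Let $I_i$ be the interval of ranks occupied by the grade of label $i$, with the lowest and highest intervals extended to infinity. Put $d=\operatorname{dist}(h_i,I_i)$. Then $\psi(r_i,h_i)$ equals $d^2/2$ if $d\le1$, and $d-1/2$ otherwise.

The derivative $s(r_i,t)$ compares label $i$ with whichever label holds ideal rank $t$. Section 3.1 shows that such comparisons carry enough information about pairs. Section 3.2 turns this into inequalities that hold for each observation separately. In Section 3.3 we take expectations, which requires no assumption on label dependence.

### 3.1. A Pivot Rank Reveals the Cost of a Pair

**Lemma 3.1.** *For $k,l,z\in[m]$ with $k\le l$,*

$$
0\le s(k,z)-s(l,z)\le 2c(k,l).
$$

*If $k\le z\le l$, the difference is at least $c(k,l)$. For additive costs, it equals $c(k,l)$ for every $z$.*

*Proof.* If $k\le z\le l$, the difference is $c(k,z)+c(z,l)$, which lies in $[c(k,l),2c(k,l)]$ by (1). It is $c(k,z)-c(l,z)$ if $z>l$, and $c(z,l)-c(z,k)$ if $z<k$. Both lie in $[0,c(k,l)]$ by (1). For additive costs, $s(k,z)=g(z)-g(k)$. $\square$

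The next lemma is a weighted form of one of the inequalities of Diaconis & Graham (1977).

**Lemma 3.2.** *For every ranking $\pi$, viewed as a score vector, $\ell_{\rm ins}(y,\pi)\le2\ell_{\rm rnk}(y,\pi)$.*

*Proof.* Suppose $\pi_i>r_i$. At least $\pi_i-r_i$ labels lie below $i$ in $\pi$ and above $i$ in $r$. Their ideal ranks are distinct. By (1), their pairs with $i$ have total cost at least

$$
\sum_{l=r_i+1}^{\pi_i}c(r_i,l)\ \ge\ \psi(r_i,\pi_i).
$$

The case $\pi_i<r_i$ is symmetric. Summing over $i$ counts each misordered pair at most twice. $\square$

### 3.2. Ranking Errors Are Controlled by Univariate Derivatives

In the next two lemmas, the coefficients of the derivatives $s(r_i,\cdot)$ do not depend on $y$. This is what will allow us to take expectations.

**Lemma 3.3.** *Let $\sigma$ be compatible with $\boldsymbol h$, and let $\pi$ be any ranking. For every $y$,*

$$
\ell_{\rm rnk}(y,\sigma)\le 2\ell_{\rm rnk}(y,\pi)+\ell_{\rm ins}(y,\boldsymbol h)+\sum_i(\sigma_i-\pi_i)\,s(r_i,h_i). \tag{3}
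$$

*For additive costs,*

$$
\ell_{\rm rnk}(y,\sigma)\le \ell_{\rm rnk}(y,\pi)+\sum_i(\sigma_i-\pi_i)\,s(r_i,h_i). \tag{4}
$$

*Proof.* We first round the scores. Let $\bar h_i$ be $h_i$ clipped to $[1,m]$. Draw a single $U$ uniformly from $[0,1)$ and put $\tau_i=\lfloor\bar h_i+U\rfloor$. Then $\sigma$ is compatible with $\boldsymbol\tau$. For $k,z\in[m]$, let $\Gamma(k,z)$ be the sum of $c(k,l)$ over all $l$ strictly between $k$ and $z$. We have

$$
\mathbb E_U\,s(r_i,\tau_i)=s(r_i,h_i),\qquad \mathbb E_U\,\Gamma(r_i,\tau_i)\le\psi(r_i,h_i). \tag{5}
$$

The equality is the definition of the interpolation. For the inequality, the linear interpolant of $\Gamma(k,\cdot)$ vanishes at $k$. On $[l,l+1]$ with $l\ge k$, its slope is $s(k,l)$, which is at most the slope of $\psi(k,\cdot)$ there. The argument to the left of $k$ is symmetric, and clipping can only decrease $\psi$.

Now fix $U$ and put $f_i=s(r_i,\tau_i)$. Let $D$ be the set of pairs $(i,j)$ with $\pi_i<\pi_j$ and $\sigma_i>\sigma_j$. Then

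$$
\ell_{\rm rnk}(y,\sigma)-\ell_{\rm rnk}(y,\pi)=\sum_{(i,j)\in D}s(r_i,r_j),\qquad
\sum_i(\sigma_i-\pi_i)f_i=\sum_{(i,j)\in D}(f_i-f_j). \tag{6}
$$

The second identity holds because $\sigma_i-\pi_i$ is the number of pairs of $D$ with first entry $i$, minus the number with second entry $i$.

Take $(i,j)\in D$. Then $\tau_j\le\tau_i$, and so

$$
f_i-f_j\ge s(r_i,z)-s(r_j,z)\qquad\text{for every integer } z\in[\tau_j,\tau_i].
$$

We apply Lemma 3.1 in three cases.

1. Suppose $r_i<r_j$ and the intervals $[r_i,r_j]$ and $[\tau_j,\tau_i]$ meet. Choosing $z$ in both gives $s(r_i,r_j)\le f_i-f_j$.
2. Suppose $r_i<r_j$ and the intervals are disjoint. We still have $f_i-f_j\ge0$. Moreover, either $r_i<r_j<\tau_i$ or $\tau_j<r_i<r_j$. Thus $s(r_i,r_j)=c(r_i,r_j)$ is a term of $\Gamma(r_i,\tau_i)$ or of $\Gamma(r_j,\tau_j)$. Different pairs use different terms.
3. Suppose $r_i>r_j$. Then $f_i-f_j\ge-2c(r_i,r_j)$, so $s(r_i,r_j)\le f_i-f_j+c(r_i,r_j)$. These pairs are misordered by $\pi$, so their costs sum to at most $\ell_{\rm rnk}(y,\pi)$.

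Summing over $D$ and using (6),

$$
\ell_{\rm rnk}(y,\sigma)-\ell_{\rm rnk}(y,\pi)\le\sum_i(\sigma_i-\pi_i)f_i+\sum_i\Gamma(r_i,\tau_i)+\ell_{\rm rnk}(y,\pi).
$$

Averaging over $U$ and applying (5) proves (3). For additive costs, Lemma 3.1 gives $s(r_i,r_j)\le f_i-f_j$ for every pair in $D$, which proves (4). $\square$

**Lemma 3.4.** *Fix a cutoff $u$, rankings $\sigma,\pi$, and $z\in\mathbb R$. Put $A=T_\sigma\setminus T_\pi$ and $B=T_\pi\setminus T_\sigma$. Let $(a,b)=(2,1)$ if $z\ge m-u$, and $(a,b)=(1,2)$ otherwise. For every $y$,*

$$
\ell_u(y,\sigma)\le4\ell_u(y,\pi)+a\sum_{i\in A}s(r_i,z)-b\sum_{j\in B}s(r_j,z). \tag{7}
$$

*For additive costs, (7) holds with equality when $4$, $a$ and $b$ are all replaced by $1$.*

*Proof.* By interpolation, it suffices to prove (7) with $(a,b)=(2,1)$ for integers $z\in[m-u,m]$, and with $(a,b)=(1,2)$ for integers $z\in[1,m-u]$. Reversing all ranks replaces $u$ by $m-u$, exchanges $A$ and $B$, and changes the sign of $s$. The second claim therefore follows from the first.

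For an integer $z\in[m]$, define

$$
\Phi(\sigma)=\sum_{i\in T_\sigma}s(r_i,z)-\sum_{i\in T_r}s(r_i,z).
$$

For any perfect matching $M$ of the intruders of $\sigma$ to its omitted labels, $\Phi(\sigma)=\sum_{(i,j)\in M}[s(r_i,z)-s(r_j,z)]$. By Lemma 3.1, each term is nonnegative. The same lemma and the definition of $\Phi$ give

$$
\Phi(\pi)\le2\ell_u(y,\pi),\qquad
\Phi(\sigma)-\Phi(\pi)=\sum_{i\in A}s(r_i,z)-\sum_{j\in B}s(r_j,z). \tag{8}
$$

For additive costs $\Phi=\ell_u(y,\cdot)$, which proves the last assertion.

Now let $z\ge m-u$, so that every intruder has $r_i\le z$. Take an optimal matching $M^*$ for $\pi$. Keep those of its pairs that also consist of an intruder and an omitted label under $\sigma$. Extend them arbitrarily to a perfect matching $M$ for $\sigma$. Writing $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$, we bound the cost of each $(i,j)\in M$.

1. A kept pair has the same cost as in $M^*$.
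2. A new pair with $r_j\ge z$ costs at most $s(r_i,z)-s(r_j,z)$, by Lemma 3.1.
3. A new pair with $r_j<z$ costs at most $c(r_i,z)$. If $i\in A$, this equals $s(r_i,z)_+$. Otherwise $i$ is also an intruder of $\pi$, and has a partner $j^*$ in $M^*$. That pair was not kept, so $j^*\in A$. By (1), $c(r_i,z)\le c(r_i,r_{j^*})+s(r_{j^*},z)_+$.

Each pair of $M^*$ is used at most once. So is each label of $A$, since the labels $i$ in case 3 lie outside $T_r$ and the labels $j^*$ lie inside it. Hence

$$
\ell_u(y,\sigma)\le\Phi(\sigma)+\ell_u(y,\pi)+\sum_{i\in A}s(r_i,z)_+. \tag{9}
$$

Finally, a label $i\in A$ with $s(r_i,z)<0$ has $r_i>z\ge m-u$, so it is omitted by $\pi$. Its partner in $M^*$ has ideal rank at most $z$, so their pair costs at least $c(z,r_i)=s(r_i,z)_-$. Therefore

$$
\sum_{i\in A}s(r_i,z)_+\le\sum_{i\in A}s(r_i,z)+\ell_u(y,\pi).
$$

Substituting this and (8) into (9) gives (7). $\square$

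### 3.3. Minimizing Rank Loss with Graded Labels

**Theorem 3.1.** *Let $C=m\sqrt{m\,w_{\max}}$. For every distribution $P$ on observations satisfying (1), every predictor $\boldsymbol h$, and every cutoff $u$,*

$$
L_{\rm rnk}(\boldsymbol h,P)\le4L^*_{\rm rnk}(P)+\mathrm{Reg}_{\rm ins}(\boldsymbol h,P)+\sqrt{\tfrac23}\,C\sqrt{\mathrm{Reg}_{\rm ins}(\boldsymbol h,P)}, \tag{10}
$$

$$
L_u(\boldsymbol h,P)\le4L_u^*(P)+\sqrt{10\,u\,w_{\max}\,\mathrm{Reg}_{\rm ins}(\boldsymbol h,P)}. \tag{11}
$$

*If the costs are additive almost surely, then*

$$
\mathrm{Reg}_{\rm rnk}(\boldsymbol h,P)\le\sqrt{\tfrac23}\,C\sqrt{\mathrm{Reg}_{\rm ins}(\boldsymbol h,P)},\qquad
\mathrm{Reg}_u(\boldsymbol h,P)\le2\sqrt{u\,w_{\max}\,\mathrm{Reg}_{\rm ins}(\boldsymbol h,P)}. \tag{12}
$$

*The bounds hold for every rule that breaks ties between scores without seeing $Y$.*

*Proof.* Fix $x$ and a ranking $\sigma$ compatible with $\boldsymbol h(x)$. Put $\varepsilon=\mathrm{Reg}_{\rm ins}(\boldsymbol h,P\,|\,x)$. The function $t\mapsto\mathbb E[\psi(r_i,t)\,|\,x]$ has derivative $F_i(t)=\mathbb E[s(r_i,t)\,|\,x]$, which is nondecreasing and $w_{\max}$-Lipschitz. A gradient step from $h_i$ lowers this function by at least $F_i(h_i)^2/(2w_{\max})$. Consequently,

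$$
\sum_iF_i(h_i)^2\le2w_{\max}\,\varepsilon. \tag{13}
$$

Let $\pi$ minimize the conditional rank risk. Since $\pi$ is itself a score vector, Lemma 3.2 gives

$$
\mathbb E[\ell_{\rm ins}(Y,\boldsymbol h)\,|\,x]\le\varepsilon+\mathbb E[\ell_{\rm ins}(Y,\pi)\,|\,x]\le\varepsilon+2\,\mathbb E[\ell_{\rm rnk}(Y,\pi)\,|\,x].
$$

Any two rankings satisfy $\sum_i(\sigma_i-\pi_i)^2\le m^3/3$. By (13) and the Cauchy–Schwarz inequality,

$$
\sum_i(\sigma_i-\pi_i)F_i(h_i)\le\sqrt{\tfrac23}\,C\sqrt\varepsilon.
$$

Taking conditional expectations in (3) and (4) now gives the conditional forms of both rank loss bounds.

For a cutoff $u$, let $\pi$ instead minimize the conditional risk of $\ell_u$. Choose $z$ with $h_i\ge z$ on $T_\sigma$ and $h_j\le z$ outside $T_\sigma$. The sets $A$ and $B$ of Lemma 3.4 are disjoint and have at most $u$ elements each. By monotonicity of the $F_i$ and (13),

$$
a\sum_{i\in A}F_i(z)-b\sum_{j\in B}F_j(z)\le a\sum_{i\in A}F_i(h_i)-b\sum_{j\in B}F_j(h_j)\le\sqrt{2(a^2+b^2)\,u\,w_{\max}\,\varepsilon}.
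$$

Here $a^2+b^2=5$ in general, and $a^2+b^2=2$ for additive costs. Lemma 3.4 gives the conditional forms of both cutoff bounds. Averaging over $x$ and using the concavity of the square root completes the proof. $\square$

The insertion loss does not involve $u$. Its minimizer is therefore within a factor of four of optimal for every nonnegative combination of cutoff losses at once, so the position discount need not be known during training. For binary relevance, (12) has the same square-root rate and the same scale $C$ as the bounds of Dembczyński et al. (2012).

The factor four in (10) is the exact worst case for this loss.

**Proposition 3.1.** *For unit costs and $m=2n+2$ labels, the ratio of the insertion loss is at least $(4n+2)/(n+4)$.*

*Proof.* Split the labels, in index order, into blocks $S,O,Z$ of sizes $n,2,n$. Take a single instance and three equally likely observations, listed from bottom to top:

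1. the labels of $S$ in index order with distinct grades, then $O\cup Z$ tied;
2. $S\cup O$ tied, then the labels of $Z$ in index order with distinct grades;
3. $Z$ in index order, then $O$, then $S$ in index order, with only the two labels of $O$ tied.

For $t\in[n+1,n+2]$, the three values of $s(r_i,t)$ are $(1,0,-1)$ on $S$, $(0,0,0)$ on $O$, and $(0,-1,1)$ on $Z$. Every $\boldsymbol h\in[n+1,n+2]^m$ is therefore a minimizer, and every ranking arises from one. Summed over the three observations, the identity ranking has loss $n^2+4n$. Its reverse has loss $4\binom n2+2n(n+2)=4n^2+2n$. $\square$

## 4. Relationship to Prior Work

The argument of Dembczyński et al. (2012) rests on an identity: the expected advantage of placing $i$ above $j$ is a difference of two marginal quantities. In our notation, this is the additive case of Lemma 3.1, in which the pivot $z$ cancels. Consistent methods for additive costs were known, since regression on the gains suffices (Cossock & Zhang, 2008; Ravikumar et al., 2011; Duchi et al., 2013). The new content of Theorem 3.1 is the non-additive case. There, the identity survives only as a pair of inequalities, and the lower one needs a pivot between the two labels. Reading scores as ranks supplies such a pivot. The pairs that it misses are paid for by the value of the loss.

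Calauzènes & Usunier (2020) showed that whenever some convex score-based loss is consistent for a ranking loss, regression on a suitable utility is consistent too. Theorems 3.1 and 5.1 show that this equivalence fails for approximation, by an unbounded factor. Struminsky et al. (2018) also quantify inconsistency, through additive error terms for quadratic surrogates.

The closest positive results come from rank aggregation. For rankings *without ties*, constant factors are known for footrule aggregation (Dwork et al., 2001), median ranks (Fagin et al., 2004) and mean ranks (Coppersmith et al., 2006). On such data with unit costs, our predictor is a smoothed median rank. Our charging of inversions to displacements goes back to Diaconis & Graham (1977), and weighted versions of their inequalities appear in Kumar & Vassilvitskii (2010). Fagin et al. also treat ties, but their distances charge for ordering tied labels. Their guarantees are thus not multiplicative in the rank risk studied here.

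When tied labels may be ordered freely, Ailon (2010) obtains factors 2 and $3/2$, and Mathieu & Mauras (2020) give score-based rules and an approximation scheme for top lists. These are combinatorial algorithms for a given collection of rankings, and they do not provide a convex loss on $m$ scores. Ailon & Mohri (2008) use pivots and condition (1) to reduce ranking to classification of *pairs*. Finally, Cheng et al. (2013) proposed labelwise learning with the distance to an interval of ranks, as a way to handle incomplete rankings. For unit costs, (2) is a smoothed loss of that kind. We know of no earlier convex score-based loss with a proven constant ratio for arbitrary ties.

## 5. Limits of Other Methods

All distributions in this section have a single instance, and an observation is given by a vector of grades $(y_1,\dots,y_m)$. Costs are unit costs unless stated otherwise. Since ratios are invariant under scaling, we use unnormalized weights in place of probabilities.

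### 5.1. General Convex Losses

Call a surrogate *symmetric* if it is unchanged when the labels are permuted simultaneously in $y$ and $\boldsymbol h$. The next proposition is a quantitative form of the cycle obstruction behind the known inconsistency results.

**Proposition 5.1.** *Consider a symmetric surrogate that is convex in $\boldsymbol h$ and bounded below.*

*(a) On rankings without ties, its ratio is at least $3m/(2m+2)$.*

*(b) Let $m\ge3$, and let the cost of a pair be a fixed function $\gamma$ of its two grades. If $\gamma(k,n)<\gamma(k,l)+\gamma(l,n)$ for some grades $k<l<n$, the surrogate is inconsistent.*

*Proof.* Suppose $P$ is invariant under a cyclic permutation of some labels. Averaging $\boldsymbol h$ over the cycle does not increase the surrogate risk. Some minimizing sequence therefore ties those labels.

For (a), let $P$ be uniform on the $m$ cyclic shifts of the identity ranking. Constant scores have risk $m(m-1)/4$. The identity has risk $\sum_{d=1}^{m-1}(m-d)d/m=(m^2-1)/6$.

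For (b), assign the grades $k,l,n$ to three labels in a uniformly random cyclic shift, and fix all other grades. Among these three labels, an order and its reverse differ in risk by $\Delta=(\gamma(k,l)+\gamma(l,n)-\gamma(k,n))/3>0$. If the three labels are tied, then with probability at least $1/m!$ they are ranked consecutively in a worse order. The rank regret thus stays at least $\Delta/m!$. $\square$

For costs determined by grades and satisfying (1), part (b) and (12) show that the insertion loss is consistent whenever any symmetric convex loss is.

The same averaging shows why a condition like (1) is needed. Let the observation be a single uniformly chosen edge of a directed $m$-cycle. Constant scores have risk $1/2$, while the Bayes risk is $1/m$.

### 5.2. Sorting by Expected Utility

Many methods rank, in the population limit, by $\boldsymbol h(x)=\mathbb E[\boldsymbol\mu(Y)\,|\,x]$ for some utility $\boldsymbol\mu(y)\in\mathbb R^m$. Examples are least squares on gains or mean ranks, and softmax cross-entropy. We allow each $\mu_i$ to depend on the whole grade vector and on $m$. We assume only symmetry: permuting $y$ permutes $\boldsymbol\mu(y)$ in the same way.

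**Theorem 5.1.** *With grades $1,\dots,K$, the utility $\boldsymbol\mu(y)=y$ has rank risk at most $(K-1)L^*_{\rm rnk}$. For every $\alpha<K-1$, there is an $m$ such that every symmetric utility has rank risk above $\alpha L^*_{\rm rnk}$ on some distribution.*

*Proof.* Expected grades give a Bayes ranking for the additive cost $|y_i-y_j|$. This cost lies between the unit cost and $K-1$ times the unit cost, which proves the upper bound.

For the lower bound, we may assume $\alpha\ge1$. Choose an integer $Q\ge4K$ with

$$
\beta:=\alpha\Bigl(1+\frac{4K}{Q-2K}\Bigr)<K-1,
$$

and then $J$ with $(\beta/(K-1))^{J-1}<\beta^{-2}$. Put $N_j=Q^{J-j}$ and $m=KN_0$. Suppose that some symmetric utility always has risk at most $\alpha L^*_{\rm rnk}$.

A *shape* divides the ranks into $K$ consecutive grades. It has a boundary at $p$ if ranks $p$ and $p+1$ have different grades. By symmetry, a shape determines one utility per grade. These utilities increase strictly with the grade, because a point mass has Bayes risk zero.

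We construct shapes $0,\dots,J$. In shape 0, every grade has size $N_0$. Given shape $j$, let $D_j$ be the utility difference between its highest and lowest grades. Let $d_j$ be its smallest difference between adjacent grades, attained at boundary $p_j$. Then

$$
0<d_j\le D_j/(K-1). \tag{14}
$$

Shape $j+1$ has boundaries $p_j+iN_{j+1}$ for $i=0,\dots,K-2$. For $l>j$, all boundaries of shape $l$ lie in $[p_j,p_j+E_j]$, where $E_j=2KN_{j+1}\le N_j/2$. In particular, every grade of shape $j$ has size at least $N_j$.

Fix $j<l$ and put $M=N_j-E_j$. Consider the blocks of labels $S=(p_j-M,p_j]$ and $Z=(p_j+E_j,p_j+N_j]$, each of size $M$. Let $\pi$ be the identity ranking, and let $\pi'$ exchange these two blocks. The rankings disagree on $M^2+2ME_j=(\beta/\alpha)M^2$ pairs.

Give weight $w$ to the observation with shape $j$ along $\pi$, and weight $w'$ to the observation with shape $l$ along $\pi'$. Comparing with $\pi$ and $\pi'$ shows

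$$
\alpha L^*_{\rm rnk}\le\beta M^2\min\{w,w'\}.
$$

In the first observation, $Z$ is one grade above $S$. In the second, $S$ has the highest grade and $Z$ the lowest. The score of any label in $Z$, minus that of any label in $S$, is thus $wd_j-w'D_l$.

If this difference is negative, the risk is at least $wM^2$, so $w\le\beta w'$. If it is positive, the risk is at least $w'M^2$, so $w'\le\beta w$. Letting $w/w'$ approach $D_l/d_j$ from both sides yields

$$
d_j/\beta\le D_l\le\beta d_j\qquad(j<l). \tag{15}
$$

By (14) and (15), $D_J\le(\beta/(K-1))^{J-1}D_1$. But (15) also gives $D_J\ge d_0/\beta\ge D_1/\beta^2$. This contradicts the choice of $J$. $\square$

### 5.3. Pairwise Losses

RankSVM, RankNet and RankBoost minimize losses of the form

$$
\ell_\phi(y,\boldsymbol h)=\sum_{(i,j):\,y_i>y_j}\phi(h_i-h_j).
$$

**Theorem 5.2.** *Let $\phi$ be the hinge, squared hinge, logistic or exponential loss. For every $\alpha$, there are a distribution with three grades and a minimizer $\boldsymbol h$ of its $\ell_\phi$-risk with $L_{\rm rnk}(\boldsymbol h,P)>\alpha L^*_{\rm rnk}(P)$.*

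*Proof.* Scale $\phi$ so that $q=-\phi'$ satisfies $q(0)=1$. At the kink of the hinge loss, $q$ may take any value in $[0,1]$, chosen separately for each pair. Define the *flow* from $i$ to $j$ as $q(h_i-h_j)$ times the total weight of observations with $y_i>y_j$. By convexity, $\boldsymbol h$ is a minimizer if flow is conserved at every label. We first fix $\boldsymbol h$ and then find weights that conserve flow.

*Scores.* Fix $\Lambda\ge1$ and $n$. All limits below are for $N\to\infty$. From top to bottom, arrange the labels in groups

$$
G_0,\ \{a_1,b_1\},\ G_1,\ \dots,\ \{a_n,b_n\},\ G_n,\qquad |G_k|=N.
$$

Let $\pi$ rank them in this order, with $a_k$ above $b_k$. Scores are constant on each group. They drop by $d$ from $G_{k-1}$ to $\{a_k,b_k\}$, and by $d'$ from there to $G_k$, where $q(d)=1/N$ and $q(d')=\Lambda/N$. For the hinge loss, $d=d'=1$.

For all four losses, $q=O(N^{-j})$ across $j$ consecutive drops. Moreover, $N^2q(d+d')$ has a limit $\theta$. It equals $0$ for both hinge losses, $\Lambda/2$ for the logistic loss, and $\Lambda$ for the exponential loss.

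*Observations.* Let $U_k$ and $V_k$ be the labels above and below the $k$-th pair. Writing grades from top to bottom, we use the following observations for $k=1,\dots,n$, and the last one once.

| Observation | Weight |
|---|---|
| $U_k\cup\{a_k\}\succ\{b_k\}\succ V_k$ | $1$ |
| $U_k\cup\{b_k\}\succ\{a_k\}\cup V_k$ | $\delta_k$ |
| $U_k\succ\{a_k,b_k\}\cup V_k$ | $\xi_k$ |
| $U_k\cup\{a_k,b_k\}\succ V_k$ | $\xi_k'$ |
| $G_n\succ\text{all remaining labels}\succ G_0$ | $\rho$ |

*Balancing each pair.* Put $I_k=\sum_{i\in U_k}q(h_i-h_{a_k})\to1$ and $O_k=\sum_{j\in V_k}q(h_{a_k}-h_j)\to\Lambda$. Only the first two observations with index $k$ distinguish $a_k$ from $b_k$. The net outflow of $a_k$ minus that of $b_k$ is $(2+I_k)-\delta_k(2+I_k+O_k)$. We make it zero by setting

$$
\delta_k=\frac{2+I_k}{2+I_k+O_k}\ \longrightarrow\ \delta:=\frac3{\Lambda+3}.
$$

All labels within a group now have the same net outflow. It remains to make the net flow vanish across the $2n$ cuts between consecutive groups.

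*Balancing the cuts.* Only the last observation sends flow upward. The downward flows are affine in the weights $\xi_k,\xi_k'$. In the limit, only flows among $G_{k-1}$, $\{a_k,b_k\}$ and $G_k$ contribute to the coefficients at the two cuts around pair $k$. The limiting downward flows across these two cuts are

$$
H\begin{pmatrix}\xi_k\\ \xi_k'\end{pmatrix}+\boldsymbol e,\qquad
H=\begin{pmatrix}2+\theta&\theta\\ \theta&2\Lambda+\theta\end{pmatrix},\qquad
\boldsymbol e=\begin{pmatrix}(1+\delta)(1+\theta)\\ 2\Lambda+\theta+\delta(\Lambda+\theta)\end{pmatrix}.
$$

We have $\det H>0$ and $H^{-1}\boldsymbol 1=(2\Lambda,2)^\top/\det H>0$. Choose $R>0$, independently of $n$, so that $H^{-1}(R\boldsymbol 1-\boldsymbol e)>0$. Set $\rho=R/(N(m-N))$.

Each cut is crossed by $N(m-N)$ pairs of the last observation, all with $q\ge1$. The smallest upward flow $R_N$ across a cut is therefore at least $R$. Let $q^*$ be the value of $q$ on pairs from $G_n$ to $G_0$, which is the largest value that occurs. Every upward flow lies between $\rho N^2q^*$ and $\rho N(m-N)q^*$. The upward flows at the two cuts around a pair differ by at most $2\rho Nq^*$.

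Hence, along a subsequence, the two upward flows around pair $k$, divided by $R_N$, have a common finite limit $\lambda_k\ge1$. We may also assume $1/R_N\to\eta\in[0,1/R]$. The matrix of the $2n$ cut equations converges to a block diagonal matrix with blocks $H$. For large $N$, the equations thus have a unique solution, and

$$
\frac1{R_N}\begin{pmatrix}\xi_k\\ \xi_k'\end{pmatrix}\longrightarrow
H^{-1}(\lambda_k\boldsymbol 1-\eta\boldsymbol e)
=(\lambda_k-\eta R)H^{-1}\boldsymbol 1+\eta H^{-1}(R\boldsymbol 1-\boldsymbol e)>0.
$$

So for some arbitrarily large $N$, all weights are positive and $\boldsymbol h$ is an exact minimizer.

*Risks.* Since $\boldsymbol h$ ties every pair $a_k,b_k$, its rank risk is at least $n/2$. The ranking $\pi$ makes one error on each observation of the second kind, at most $2N(m-N)$ errors on the last observation, and no others. Its risk is at most $n\delta+2R+o(1)$. Taking $n$ large makes the resulting lower bound on the ratio approach $(\Lambda+3)/6$, and $\Lambda$ is arbitrary. $\square$

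## 6. Conclusions

Univariate losses remain adequate for ranking well beyond the binary case. For all costs satisfying (1), one smooth convex problem per label gives a ranker within four times the Bayes risk, both for the rank loss and at every cutoff. Neither sorting by expected utility nor the standard pairwise losses have a guarantee that is uniform in the numbers of labels and grades.

We have not determined the best constant among all symmetric convex score-based losses; it lies between $3/2$ and $4$. For unit costs and at most five grades, regression on the grades already has ratio at most four, so the improvement there concerns finer scales. As with other surrogate regret bounds, Theorem 3.1 is informative when the model class is rich enough to make the surrogate regret small. How the insertion loss behaves with restricted models remains to be studied.
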